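# Multirate FDML: Minimax Rates for Convex Learning from Distributed Features at Unequal Speeds

Claude

*Autonomous unpublished manuscript*

## Abstract

The feature distributed machine learning (FDML) algorithm of Hu, Niu, Yang and Zhou converges at rate $O(1/\sqrt T)$, where $T$ counts the iterations of the slowest party. We determine how far this dependence on the slowest party can be improved. We consider linear local models in unit balls, convex Lipschitz losses and i.i.d. records, in the worst case over the feature dimension. Party $j$ has features of norm at most $w_j$, with $\sum_jw_j=1$, and a known budget of $T_j$ local steps.

For the logistic loss, the minimax excess risk is $\Theta(\sum_jw_j/\sqrt{T_j})$. For the hinge loss, an additional term is unavoidable, and we determine it up to a constant for all weights and budgets. For every intermediate level of smoothness, we determine the worst-case rate up to one logarithmic factor. The lower bounds allow adaptive choice of records and unlimited communication, and assume that the output is a feasible parameter vector. The upper bounds are attained by asynchronous SGD in which parties share only local predictions.

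## 1 Introduction

When the features of each record are split among several organizations, these organizations rarely compute at the same speed. FDML [1] handles this with bounded staleness: a party may run at most $\tau$ iterations ahead of the slowest one. Its guarantee is therefore expressed in the slowest party's iteration count.

This looks unavoidable. In data-parallel learning, a fast worker can take over a slow worker's records. With distributed features, the gradient of every party depends on the prediction of every other party. Can fast parties do anything useful on records that a slow party will never process? We look for a method with three properties:

- A party shares only its local predictions, as in FDML.
- Every party works at its own speed.
- No method with the same numbers of local steps is more accurate, even if it pools all the raw features that it reads.

For a smooth loss, the slowest party turns out not to be the bottleneck. The optimal rate for logistic regression is the weighted average $\sum_jw_j/\sqrt{T_j}$. With $m$ equally weighted parties and one straggler, this improves on every bounded-staleness method by a factor of up to $m$ in risk, or $m^2$ in time.

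For the hinge loss, the answer changes. With one straggler, nothing beats the better of waiting for it and discarding it, up to a constant. With many stragglers, a third regime appears. It is then optimal to spread them over different records, and the risk decays as the fourth root of their budget. We give one formula that covers all these cases. It is tight up to constants at both ends of the smoothness scale, and up to a logarithm in between.

Our estimators activate parties at random, so a slow party is sometimes needed twice in quick succession. We remove the resulting waits with a stack of parameter snapshots. This uses two properties of FDML: the sample schedule is shared in advance, and a local prediction depends only on its owner's parameters.

## 2 Related Work

**Learning from Distributed Features.** FDML [1] adapts the stale synchronous protocol [2] to distributed features. VAFL [3] and Flex-VFL [4] let parties proceed at different rates and prove convergence guarantees. Lower bounds in this area, such as [5, 6], restrict communication. We know of no earlier minimax characterization in terms of separate per-party budgets.

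**Optimal Time Complexity.** Tyurin and Richtárik [7] determined the optimal running time of data-parallel stochastic optimization with unequal worker speeds; see also [8]. We ask their question for distributed features. The new difficulty is that a single party cannot compute an unbiased gradient, even for its own parameters.

**Learning with Few Attributes.** The closest statistical model limits the number of attributes observed in each record [9, 10]. Bullins, Hazan and Koren [11] showed that such a limit restricts the attainable precision for the absolute and hinge losses. Our limit is per party instead. Records may be read in full, and the method must decide how the parties' reads should overlap.

**Techniques.** Our estimators use multilevel Monte Carlo and its randomized form [12, 13], inverse probability weighting for nested missing data [14], and dropout [15]. The analysis uses an inexact-gradient inequality [16] and the usual treatment of delayed gradients [17]. Serving the newest item first is a familiar way to keep information fresh [18]. The lower bounds use the hypercube method of stochastic convex optimization [19]. Our contributions are the rates, the hard instances, and the schedule that realizes the estimators without waiting.

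## 3 Problem Formulation

There are $m$ parties and an unlimited sequence of i.i.d. records $(\xi_t,y_t)$, with $y_t\in\{\pm1\}$. Party $j$ holds the block $\xi_t^j\in\mathbb R^{d_j}$, and
$$\|\xi_t^j\|\le w_j,\qquad w_j>0,\qquad \sum_jw_j=1.$$
The feasible set is $\mathcal X=\{x:\|x^j\|\le1\text{ for all }j\}$. The local predictions, their sum and the risk are
$$\alpha^j=\langle x^j,\xi^j\rangle,\qquad s=\sum_j\alpha^j,\qquad F(x)=\mathbb E\,\ell(s,y).$$
This is the FDML model with linear local models and no regularizer.

**Assumption 1.** The loss $\ell(\cdot,y)$ is convex and 1-Lipschitz on $\mathbb R$. Its derivative $\ell'$ is $L$-Lipschitz, where $L\in(0,\infty]$. If $L=\infty$, no smoothness is assumed and $\ell'$ is a fixed subgradient.

The logistic loss $\log(1+e^{-ys})$ has $L=1/4$. We also use the *smoothed hinge loss* $\ell_L(s,y)=\phi(ys)$, where $\phi(+\infty)=0$ and
$$\phi'(\tfrac14+u)=\tfrac12\big(\psi(u)-1\big),\qquad \psi(u)=\max\{-1,\min\{1,Lu\}\}.\tag{1}$$
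It satisfies Assumption 1. For $L=\infty$, we take $\psi=\operatorname{sign}$ with $\psi(0)=0$. This gives the hinge loss $(\frac14-ys)_+$, which is the usual one after rescaling the model.

Fix integer budgets $1\le T_1\le\dots\le T_m$. A *method* knows the loss, weights and budgets, and sees all labels. Party $j$ may read its block of at most $T_j$ records. Each read may be chosen using everything that any party has seen. Communication and computation are unrestricted, and the output is some $\hat x\in\mathcal X$. The minimax excess risk is
$$R(\ell)=\sup_{d_1,\dots,d_m}\ \inf_{\text{methods}}\ \sup_{\text{distributions}}\ \mathbb EF(\hat x)-\min_{\mathcal X}F.$$

The first quantity in our rates is
$$\Lambda=\sum_j\frac{w_j}{\sqrt{T_j}}.$$
The second measures the distortion of $s$ when the budgets are stretched over $\nu$ records. For an integer $\nu\ge1$, let $J_\nu=\{j:T_j<\nu\}$. Set $\Delta(\nu)=0$ if $J_\nu$ is empty. Otherwise let $\Delta(\nu)$ be the unique positive solution of
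$$\Delta=\sum_{j\in J_\nu}w_j\min\Big\{1,\frac{\nu w_j}{T_j\Delta}\Big\}.\tag{2}$$
The function $\Delta(\nu)$ is nondecreasing. With the convention $\infty\cdot0=0$, define
$$\rho_L=\sup_{\nu\ge1}\ \min\{1,L\Delta(\nu)\}\cdot\min\{\Delta(\nu),\nu^{-1/2}\}.\tag{3}$$
Finally, let $n_*$ be the largest $\nu$ with $\Delta(\nu)\le\nu^{-1/2}$. Then $n_*\ge T_1$, and monotonicity gives
$$(2n_*)^{-1/2}\le\rho_\infty\le n_*^{-1/2}.\tag{4}$$

## 4 Multirate SGD for FDML

Training runs for $n$ *ticks*, and tick $t$ uses record $t$. At each tick, a *rule* draws an independent seed $\omega$, which selects the active parties. These parties send their local predictions. Using the label, the server returns a scalar $r^j$ to each active party, which takes $r^j\xi^j$ as its stochastic gradient. For inactive parties, $r^j=0$. We omit the label from $\ell'$ below.

### 4.1 The Nested Rule

For smooth losses, take $n=T_m$ and $p_j=T_j/(4n)$. Draw $\omega$ uniformly from $[0,1]$, and activate party $j$ if $\omega\le p_j$. Whenever a party is active, so are all faster parties. With $s_k=\sum_{i\ge k}\alpha^i$, set
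$$r^j=\frac{\mathbf 1\{\omega\le p_j\}}{p_j}\,\ell'(s_j)+\sum_{k<j}\frac{\mathbf 1\{\omega\le p_k\}}{p_k}\big(\ell'(s_k)-\ell'(s_{k+1})\big).\tag{5}$$
The expectation telescopes to $\ell'(s)$. The correction due to a slower party $k$ is sampled rarely, but before reweighting its size is at most $Lw_k$.

### 4.2 The Dropout Rule

Without smoothness, the corrections in (5) need not be small, so we approximate $s$ directly. Let
$$\pi_j(\nu)=\begin{cases}1,&j\notin J_\nu,\\ T_j/(8\nu),&j\in J_\nu,\end{cases}\qquad D_\nu=\{j\in J_\nu:\nu w_j\ge T_j\Delta(\nu)\}.$$
With independent coins $B_j\sim\mathrm{Bernoulli}(\pi_j(\nu))$, define
$$\hat s_\nu=\sum_{j\notin D_\nu}\frac{B_j\alpha^j}{\pi_j(\nu)}.$$
Equation (2) gives $\sum_{D_\nu}w_j\le\Delta(\nu)$ and $\nu\sum_{J_\nu\setminus D_\nu}w_j^2/T_j\le\Delta(\nu)^2$. Thus $\hat s_\nu$ has bias at most $\Delta(\nu)$ and variance at most $8\Delta(\nu)^2$, so
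$$\mathbb E(\hat s_\nu-s)^2\le9\Delta(\nu)^2.\tag{6}$$

The dropout rule takes $n=n_*$. It draws further independent coins $B_j'\sim\mathrm{Bernoulli}(\pi_j(n))$ and returns
$$r^j=B_j'\,\ell'(\hat s_n)/\pi_j(n).$$
A party is active if one of its coins equals 1.

### 4.3 The Multilevel Rule

For general $L$, let $K=\lceil\log_2T_m\rceil$ and $n=2^K$. Let $l_0$ be the largest $l\in\{0,\dots,K\}$ with $\Delta(2^l)\le2^{-l/2}$. Choose level $l\in\{l_0,\dots,K\}$ with probability
$$q_l=\frac{2^{l-K}}{12(K+1)},$$
and activate nobody with the remaining probability. At level $l$, use independent coins to form
$$Y_l=\begin{cases}\ell'(\hat s_{2^l})-\ell'(\hat s_{2^{l+1}}),&l<K,\\ \ell'(\hat s_{2^K}),&l=K.\end{cases}$$
Return $r^j=B_j'Y_l/(q_l\pi_j(2^l))$, with independent $B'_j\sim\mathrm{Bernoulli}(\pi_j(2^l))$. Again, a party is active if one of its coins equals 1.

## 5 Distributed Implementation

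Party $j$ is allowed one local step every $k_j=\lceil n/T_j\rceil$ ticks, but its activations may arrive in bursts. Algorithm 1 absorbs the bursts with a stack. Here $\Pi$ denotes projection onto the unit ball.

> **Algorithm 1: Multirate FDML**
>
> **Require:** a rule, shared seeds $\omega_1,\dots,\omega_n$, step sizes $\eta_j$, empty stacks, and $x_1=0$.
>
> **Server**, at tick $t$: collect the active parties' predictions and return the scalars $r_t^j$.
>
> **Party $j$**, at tick $t$:
> 1. If $k_j=1$, set $z_t^j=x_t^j$. Otherwise let $z_t^j$ be the top of the stack, or $0$ if the stack is empty.
> 2. If active, send $\langle z_t^j,\xi_t^j\rangle$ and receive $r_t^j$.
> 3. If active, and either $k_j=1$ or the stack is nonempty, set $x_{t+1}^j=\Pi(x_t^j-\eta_jr_t^j\xi_t^j)$, and pop the stack if $k_j>1$. Otherwise set $x_{t+1}^j=x_t^j$.
> 4. If $k_j>1$ and $k_j$ divides $t$, push the snapshot $x^j_{t-k_j+1}$.
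>
> **Output:** $\hat x=\frac1n\sum_tz_t$, with each block averaged by its owner.

The pattern of pushes and pops depends only on the seeds. When a party takes a snapshot, it therefore knows which future tick, if any, will pop it. It spends the next $k_j$ ticks reading that record and computing the prediction at the snapshot. The result is ready by the time of the push. An empty stack requires no read, because the prediction is then zero.

Party $j$ thus makes at most $\lfloor n/k_j\rfloor\le T_j$ reads, predictions and updates. Looking ahead changes when a prediction is computed, but not its value. In particular, $z_t$ is a function of the seeds and records before tick $t$, which is what the analysis needs.

Budgets translate directly into running time. Suppose that reading a record and computing a prediction takes party $j$ a time $c_j$. As in [7], messages and parameter updates are not timed. For a deadline $\mathcal T\ge\max_jc_j$, set $T_j=\lfloor\mathcal T/c_j\rfloor$ and let each tick last $\mathcal T/n$. Since $k_j$ ticks last at least $c_j$, every prediction arrives on time, and the algorithm finishes by the deadline.

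## 6 Convergence Analysis

The following results hold for all numbers of parties, weights and budgets. The constants $c,C>0$ are universal. Each upper bound is attained by Algorithm 1 with the rule named.

**Proposition 1 (smooth losses).** *Under Assumption 1 with $L<\infty$, the nested rule gives*
$$R(\ell)\le11(1+L)\Lambda.$$
*For the logistic loss, $R(\ell)\ge\Lambda/40$.*

**Proposition 2 (nonsmooth losses).** *Under Assumption 1, the dropout rule gives*
$$R(\ell)\le12\big(\Lambda+n_*^{-1/2}\big).$$
*For the hinge loss, $R(\ell_\infty)\ge c\big(\Lambda+n_*^{-1/2}\big)$.*

**Proposition 3 (every level of smoothness).** *Under Assumption 1, the multilevel rule gives*
$$R(\ell)\le C(\Lambda+\rho_L)\log(2T_m).$$
*For every $L\in(0,\infty]$, the smoothed hinge loss satisfies $R(\ell_L)\ge c(\Lambda+\rho_L)$.*

**Proof.** The proofs are given in the Appendix.

A method that keeps all parties within $\tau$ steps of the slowest has budgets at most $T_1+\tau$. By Proposition 1, its worst-case logistic excess risk is at least $1/(40\sqrt{T_1+\tau})$. The rate in [1] therefore cannot be improved within the bounded-staleness design when $\tau=O(T_1)$.

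Without that restriction, the optimal logistic excess risk at a deadline $\mathcal T\ge\max_jc_j$ is
$$\Theta\Big(\mathcal T^{-1/2}\sum_jw_j\sqrt{c_j}\Big).$$
The effective time per iteration is $(\sum_jw_j\sqrt{c_j})^2$, in place of $\max_jc_j$.

## 7 Examples

We evaluate the formulas for $m$ parties of weight $1/m$. Of these, $k$ are stragglers with budget $T$, and the other budgets tend to infinity. For fixed $\nu>T$,
$$\Delta(\nu)=\min\Big\{\frac km,\sqrt{\frac{\nu k}{m^2T}}\Big\}.$$
This gives the following orders of excess risk.

| Setting | One straggler | $k$ stragglers |
|---|---|---|
| Bounded staleness $\tau=O(T)$, logistic | $T^{-1/2}$ | $T^{-1/2}$ |
| Optimal, logistic | $\frac1{m\sqrt T}$ | $\frac k{m\sqrt T}$ |
| Optimal, hinge | $\min\{\frac1m,\frac1{\sqrt T}\}$ | $\frac k{m\sqrt T}+\min\{\frac km,(\frac k{m^2T})^{1/4},\frac1{\sqrt T}\}$ |

The three terms in the last minimum correspond to discarding the stragglers, spreading them over different records, and waiting for them. For $k=\sqrt m$, the fourth-root term determines the rate throughout $m^{1/2}\le T\le m^{3/2}$.

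For one straggler and general $L$, formula (3) gives
$$\rho_L\asymp\min\{1,L/m\}\cdot\min\{1/m,T^{-1/2}\}.$$
The benefit of smoothness thus disappears once $L$ reaches $m$.

## 8 Conclusions

For linear local models, we have determined how the dimension-free risk of learning from distributed features depends on each party's budget. Under the logistic loss, a slow party costs only in proportion to its weight. Under the hinge loss, it can also limit what every other party learns. Both rates are attainable while sharing only local predictions.

A logarithmic gap remains at intermediate smoothness. We have not treated nonlinear local models or fixed dimension; our hard instances use dimensions that grow with the budgets.

## References

[1] Y. Hu, D. Niu, J. Yang, S. Zhou. FDML: A collaborative machine learning framework for distributed features. KDD, 2019. arXiv:1812.06415.

[2] Q. Ho et al. More effective distributed ML via a stale synchronous parallel parameter server. NeurIPS, 2013.

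[3] T. Chen, X. Jin, Y. Sun, W. Yin. VAFL: A method of vertical asynchronous federated learning. arXiv:2007.06081.

[4] T. Castiglia, S. Wang, S. Patterson. Flexible vertical federated learning with heterogeneous parties. arXiv:2208.12672.

[5] A. Bellet, Y. Liang, A. Bagheri Garakani, M.-F. Balcan, F. Sha. A distributed Frank-Wolfe algorithm for communication-efficient sparse learning. arXiv:1404.2644.

[6] Scalable estimation and inference for feature-distributed high-dimensional data. arXiv:2612.12417.

[7] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.

[8] A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483.

[9] N. Cesa-Bianchi, S. Shalev-Shwartz, O. Shamir. Efficient learning with partially observed attributes. JMLR, 2011.

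[10] E. Hazan, T. Koren. Linear regression with limited observation. ICML, 2012.

[11] B. Bullins, E. Hazan, T. Koren. The limits of learning with missing data. NeurIPS, 2016.

[12] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[13] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[14] J. Robins, A. Rotnitzky, L. Zhao. Estimation of regression coefficients when some regressors are not always observed. JASA, 1994.

[15] S. Wager, S. Wang, P. Liang. Dropout training as adaptive regularization. NeurIPS, 2013.

[16] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Mathematical Programming, 2014.

[17] J. Langford, A. Smola, M. Zinkevich. Slow learners are fast. NeurIPS, 2009.

[18] S. Kaul, R. Yates, M. Gruteser. Status updates through queues. CISS, 2012.

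[19] A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. IEEE Transactions on Information Theory, 2012.

## Appendix

We prove one convergence lemma and two lower bounds, and then derive the propositions.

**Lemma 1.** *Suppose that a rule satisfies the following for every label and all predictions with $|\alpha^j|\le w_j$, where expectations are over the rule's randomness.*

*(a) There is a random variable $\hat s$ with $\mathbb E(\hat s-s)^2\le\epsilon^2$ and $\mathbb Er^j=\mathbb E\ell'(\hat s)$ for every $j$.*

*(b) $\mathbb E(r^j)^2\le\Gamma_j^2$ and $|r^j|\le M^j(\omega)$, where $M^j$ depends only on the seed and $\mathbb EM^j\le\mu$ for some $\mu\ge1$.*

*(c) If $T_j<n$, party $j$ is active with probability at most $T_j/(4n)$.*

*Put $V_j=\Gamma_j^2+6\mu k_j$ and $\eta_j=1/(w_j\sqrt{nV_j})$. Then Algorithm 1 satisfies*
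$$\mathbb EF(\hat x)-\min_{\mathcal X}F\le\min\{2\epsilon,L\epsilon^2/2\}+2\sum_jw_j\sqrt{V_j/n}.$$

**Proof.** Let $x_*$ minimize $F$ over $\mathcal X$. Let $\mathcal F_t$ be generated by the seeds and records before tick $t$. The vectors $x_t,z_t$ and the stacks are $\mathcal F_t$-measurable. Put $\bar g_t^j=\mathbb E[r_t^j\xi_t^j\mid\mathcal F_t]$. By (a), $\|\bar g_t^j\|\le w_j$.

For any reals $s,s_*,\hat s$, convexity and Assumption 1 give
$$\begin{aligned}\ell(s)-\ell(s_*)&\le\ell'(\hat s)(s-s_*)+\big[\ell(s)-\ell(\hat s)-\ell'(\hat s)(s-\hat s)\big]\\&\le\ell'(\hat s)(s-s_*)+\min\{2|s-\hat s|,\ L(s-\hat s)^2/2\}.\end{aligned}$$
Taking conditional expectations and using (a),
$$F(z_t)-F(x_*)\le\sum_j\langle\bar g_t^j,z_t^j-x_*^j\rangle+\min\{2\epsilon,L\epsilon^2/2\}.\tag{7}$$

Fix a party and drop the index $j$. Let $N_t=0$ if $k>1$ and the stack is empty at tick $t$, and let $N_t=1$ otherwise. Since $z_t=0$ when $N_t=0$,
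$$\langle\bar g_t,z_t-x_*\rangle\le N_t\langle\bar g_t,x_t-x_*\rangle+wN_t\|z_t-x_t\|+w(1-N_t).\tag{8}$$
We bound the three terms.

For the first term, the party performs projected gradient descent with gradients $N_tr_t\xi_t$. Expanding $\|x_{t+1}-x_*\|^2$ and summing gives
$$\mathbb E\sum_tN_t\langle\bar g_t,x_t-x_*\rangle\le\frac1{2\eta}+\frac{\eta nw^2\Gamma^2}2.\tag{9}$$

The other two terms vanish if $k=1$, so assume $k>1$. Then $k\le2n/T$, and (c) bounds the activation probability by $1/(2k)$. Extend the i.i.d. seeds to nonpositive times. Let $Q_t$ be the least $a\ge1$ such that the $ak$ ticks before $t$ contain fewer than $a$ activations. Put $H_t=kQ_t$.

Going backward in blocks of $k$ ticks, the number of blocks minus the number of activations is an integer random walk. Its steps are at most 1 and have mean at least $1/2$, and $Q_t$ is its first visit to 1. Optional stopping gives $\frac12\mathbb E\min\{Q_t,a\}\le1$ for every $a$. Hence $\mathbb EH_t\le2k$. The law of $H_t$ does not depend on $t$.

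If $H_t<t$, the last $H_t$ ticks contain more pushes than pops. The stack is then nonempty, and its top was pushed during those ticks. Therefore
$$\sum_t\Pr(N_t=0)\le\sum_{t\ge1}\Pr(H_1\ge t)\le2k.\tag{10}$$

Moreover, whenever $N_t=1$, the top snapshot was taken at tick $t-H_t-k$ or later. This was just shown for $H_t<t$, and is trivial for $H_t\ge t$. Projection is nonexpansive, so
$$N_t\|z_t-x_t\|\le\eta w\sum_{u=t-H_t-k}^{t-1}M(\omega_u).$$
The variable $H_t+k$ is a stopping time for the reversed sequence $\omega_{t-1},\omega_{t-2},\dots$. Wald's identity gives
$$\mathbb E\,N_t\|z_t-x_t\|\le3\eta w\mu k.\tag{11}$$

By (9)–(11), the expected sum of (8) over $t$ is at most
$$\frac1{2\eta}+\frac{\eta nw^2V}2+2kw=w\sqrt{nV}+2kw\le2w\sqrt{nV}.$$
The last step uses $k\le n$ and $V\ge6k$. Sum over the parties, average (7), and apply convexity of $F$. $\square$

**Lemma 2.** *For the logistic loss and for every $\ell_L$, we have $R(\ell)\ge\Lambda/40$.*

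**Proof.** Each of these losses has the form $\phi(ys)$, with $\phi$ convex and $\phi'\le-2/5$ on $[0,1/8]$. Take $d_j=4T_j$ and draw uniform sign vectors $\theta^j\in\{\pm1\}^{d_j}$. A record has a uniform label $y$, independent uniform indices $I_j\in[d_j]$, and features
$$\xi^j=\frac{w_j}4\,y\,\theta^j_{I_j}e_{I_j}.$$
The feasible model $x^j=\theta^j/\sqrt{d_j}$ has $ys=\Lambda/8$ on every record.

A method reads at most $T_j$ entries of $\theta^j$. Given its observations, the other entries remain uniform. By Cauchy–Schwarz, $\mathbb E\langle\theta^j,\hat x^j\rangle\le\sqrt{T_j}$. The expected value of $ys$ for $\hat x$ on a fresh record is therefore at most
$$\sum_j\frac{w_j\sqrt{T_j}}{4d_j}=\frac\Lambda{16}.$$
The tangent inequality for $\phi$ at $\Lambda/8$ gives an expected excess risk of at least $\frac25\cdot\frac\Lambda{16}$. This holds on average over $\theta$, and hence for some $\theta$. $\square$

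**Lemma 3.** *For every $L\in(0,\infty]$, we have $R(\ell_L)\ge c\rho_L$.*

**Proof.** Fix $\nu$ with $\Delta=\Delta(\nu)>0$. We construct many types of records, each with a hidden sign. The slow parties' features jointly determine the sign quite accurately, but their budgets cannot reveal it for most types.

*Step 1: the slow parties' signal.* For $j\in J_\nu$, put
$$b_j=\min\Big\{1,\frac{100\nu w_j}{T_j\Delta}\Big\},$$
and let $\zeta_j\in\{\pm1\}$ be independent with mean $b_j$. For the other parties, put $b_j=\zeta_j=0$. Define $U=\frac14\sum_jw_j\zeta_j$ and $\delta=\mathbb EU$. Equation (2) gives $\Delta/4\le\delta\le25\Delta$. Consequently,
$$\sum_jT_jb_j^2\le\frac{100\nu}{\Delta}\sum_jw_jb_j\le10^4\nu.\tag{12}$$
If $j\in J_\nu$ and $b_j<1$, then $T_j<\nu$ implies $w_j\le\Delta b_j/100$. All other $\zeta_j$ are constant, so
$$\operatorname{Var}U\le\frac{\Delta}{1600}\sum_jw_jb_j\le\frac{\delta^2}{100}.\tag{13}$$

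Put
$$d=10^7\nu,\qquad h=\tfrac14\min\{\delta,d^{-1/2}\},\qquad\lambda=2h\sqrt d\le\tfrac12,\qquad\kappa=\min\{1,L\delta\}.$$
With $\psi$ as in (1), we claim that
$$|\mathbb E\psi(U)|\le1.1\kappa,\qquad\mathbb E\psi(U-h)\ge\kappa/4.\tag{14}$$
Write $U=\delta(1+Z)$, so that $\mathbb EZ^2\le1/100$ by (13). For every $u$, we have $|\psi(u)|\le\kappa\max\{1,|u|/\delta\}$. This proves the first inequality.

For the second, note that $U-h\ge\delta(\frac34+Z)$. If $Z\ge-\frac14$, then $\psi(U-h)\ge\kappa/2$. Otherwise,
$$\psi(U-h)\ge-\kappa\max\{1,|Z|\}\ge\kappa(\tfrac12-24Z^2).$$
The last lower bound thus holds in both cases. Taking expectations proves (14).

*Step 2: the distribution.* Draw $\theta$ uniformly from $\{\pm1\}^d$. Each party has $d+2$ coordinates. A *main record* has a uniform label $y$, a uniform type $I\in[d]$ and fresh variables $\zeta_j$, all independent. Its features are
$$\xi^j=w_j\big(\tfrac12y,\ \tfrac12\theta_I\zeta_j,\ \lambda e_I\big).$$
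They satisfy $\|\xi^j\|\le w_j$.

Let $x_0$ be the model whose blocks all equal $(\frac12,\frac12,0)$. Write $x^j[i]$ for the $i$th of the last $d$ coordinates, and put $v_i(x)=\lambda\sum_jw_jx^j[i]$. Every feasible $x$ has $\|v(x)\|\le\lambda$.

Suppose that $x$ agrees with $x_0$ in the first two coordinates of every block. On a main record, $s=y/4+v_I(x)+\theta_IU$. Since $\psi$ is odd, (1) gives
$$\ell_L'(s,y)=\tfrac12\big(\psi(v_I(x)+\theta_IU)-y\big).\tag{15}$$
At $x_0$, the resulting expected subgradient is the sum of two vectors. The first vector $G$ has blocks
$$G^j=\tfrac{w_j}4\big(-1,\ \mathbb E[\psi(U)\zeta_j],\ 0\big),$$
and does not depend on $\theta$. The second is the gradient of the linear function $\frac{\mathbb E\psi(U)}{2d}\sum_i\theta_iv_i(x)$.

We cancel $G$ with a *balancing record*, which has features $G$ and label $+1$. This record is admissible because $\|G^j\|\le w_j$. Since $|U|\le\frac14$,
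$$\langle G,x_0\rangle=-\tfrac18+\tfrac12\mathbb E[\psi(U)U]\le0.$$
Its loss therefore has gradient $-\beta G$ at $x_0$, for some $\beta\in[\frac12,1]$ independent of $\theta$.

Draw a main record with probability $q=\beta/(1+\beta)\ge\frac13$, and the balancing record otherwise. The two multiples of $G$ cancel. Convexity then gives, for all $x$,
$$F(x)\ge F(x_0)+\frac{q\,\mathbb E\psi(U)}{2d}\sum_i\theta_iv_i(x).\tag{16}$$

*Step 3: a good model.* Let $x_\theta$ have blocks $(\frac12,\frac12,-\theta/(2\sqrt d))$. It is feasible, and $v_i(x_\theta)=-\theta_ih$. It has the same loss as $x_0$ on the balancing record. On main records, apply convexity at $x_\theta$, together with (15) and (14). This gives
$$F(x_\theta)\le F(x_0)-\frac{qh}2\,\mathbb E\psi(U-h)\le F(x_0)-\frac{q\kappa h}8.\tag{17}$$

*Step 4: no method finds one.* Reveal for free the kind, label and type of every record. These are independent of $\theta$. A new read by a party $j\in J_\nu$ of a main record then reveals one further sign, with conditional mean $\theta_Ib_j$. All other reads reveal nothing new.

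Compare this experiment with one in which all those signs are fair. Each such read contributes at most $b_j^2$ to the Kullback–Leibler divergence, since the $\chi^2$ divergence of its sign from a fair sign is $b_j^2$. Let $\mathcal O$ denote all of the method's observations and coins. The chain rule applies to adaptively chosen reads, so (12) gives
$$\sum_i\mathrm I(\theta_i;\mathcal O)\le\mathrm I(\theta;\mathcal O)\le\sum_jT_jb_j^2\le10^4\nu.$$
The first inequality uses independence of the $\theta_i$.

Put $\bar\theta_i=\mathbb E[\theta_i\mid\mathcal O]$. Pinsker's inequality gives $\sum_i\mathbb E\bar\theta_i^2\le2\cdot10^4\nu$. By Cauchy–Schwarz,
$$\Big|\mathbb E\frac1d\sum_i\theta_iv_i(\hat x)\Big|\le\frac\lambda d\sqrt{2\cdot10^4\nu}\le0.09h.$$
Together with (14) and (16), this yields
$$\mathbb EF(\hat x)\ge\mathbb EF(x_0)-q\kappa h/20.$$
Subtracting (17) leaves an expected excess risk of at least $\frac3{40}q\kappa h\ge\kappa h/40$.

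Finally, $\delta\ge\Delta/4$ and $d=10^7\nu$ imply
$$\kappa h\ge c\min\{1,L\Delta\}\min\{\Delta,\nu^{-1/2}\}.$$
Taking the supremum over $\nu$ proves the lemma. $\square$

**Proof of Proposition 1.** The lower bound is Lemma 2. For the upper bound, the nested rule satisfies (a) with $\hat s=s$ and $\epsilon=0$, and it satisfies (c) by definition. In (b), take
$$M^j=\frac{\mathbf 1\{\omega\le p_j\}}{p_j}+L\sum_{k<j}w_k\frac{\mathbf 1\{\omega\le p_k\}}{p_k},\qquad\mu=1+L.$$
Minkowski's inequality allows $\Gamma_j/\sqrt n=2T_j^{-1/2}+2L\Lambda$. Also, $k_j/n\le2/T_j$. Lemma 1 bounds the excess risk by
$$4(1+L)\Lambda+2\sqrt{12(1+L)}\,\Lambda\le11(1+L)\Lambda.\qquad\blacksquare$$

**Proof of Proposition 2.** The lower bound follows from Lemmas 2 and 3 and (4). For the upper bound, let $n=n_*$. By (6), the dropout rule satisfies (a) with $\epsilon=3/\sqrt n$. A party with $T_j<n$ is active with probability at most $2\pi_j(n)=T_j/(4n)$, which is (c).

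In (b), take $M^j=B_j'/\pi_j(n)$, $\mu=1$ and $\Gamma_j^2=1+8n/T_j$. Since $k_j\le1+n/T_j$, we have $V_j/n\le7/n+14/T_j$. Lemma 1 bounds the excess risk by
$$\frac{6+2\sqrt7}{\sqrt n}+2\sqrt{14}\,\Lambda\le12\big(\Lambda+n^{-1/2}\big).\qquad\blacksquare$$

**Proof of Proposition 3.** The lower bound follows from Lemmas 2 and 3. For the upper bound, the expectations of the $Y_l$ telescope. Condition (a) therefore holds with $\hat s=\hat s_{2^{l_0}}$ and $\epsilon=3\Delta(2^{l_0})$. Since $\Delta(2^{l_0})\le2^{-l_0/2}$, definition (3) gives
$$\min\{2\epsilon,L\epsilon^2/2\}\le6\rho_L.$$

At level $l$, party $j$ has at most three coins. Each equals 1 with probability at most $T_j/2^l$. Its activation probability is thus at most $\sum_l3q_lT_j2^{-l}\le T_j/(4n)$, which is (c).

Since $|Y_l|\le2$, we may take $M^j=2B_j'/(q_l\pi_j(2^l))$ at level $l$, with $\mu=2(K+1)$. For $l_0\le l<K$, smoothness, (6) and monotonicity of $\Delta$ give
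$$\mathbb EY_l^2\le36\min\{1,L\Delta(2^{l+1})\}^2.$$
Maximality of $l_0$ gives $\Delta(2^{l+1})>2^{-(l+1)/2}$. Hence $2^{-l}\mathbb EY_l^2\le72\rho_L^2$. At the last level, $2^{-K}\mathbb EY_K^2\le1/T_j$. Therefore
$$\frac{\mathbb E(r^j)^2}n\le12(K+1)\sum_{l=l_0}^K\Big(2^{-l}+\frac8{T_j}\Big)\mathbb EY_l^2=O\Big((K+1)^2\Big(\rho_L^2+\frac1{T_j}\Big)\Big).$$
Since $k_j/n\le2/T_j$, the same bound holds for $V_j/n$. Lemma 1 gives excess risk $O((K+1)(\Lambda+\rho_L))$, and $K+1=O(\log(2T_m))$. $\blacksquare$
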